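\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\POF}{\textnormal{\textsf{POF}}}
\newcommand{\MEW}{\textnormal{\textsf{MEW}}}
\newcommand{\EFi}{\textnormal{\textsf{EF1}}}
\newcommand{\EFPO}{\textnormal{\textsf{EF1+PO}}}
\newcommand{\RR}{\textnormal{\textsf{RR}}}
\newcommand{\Ba}{\textnormal{\textsf{Ba}}}
\newcommand{\MUW}{\textnormal{\textsf{MUW}}}
\newcommand{\MNW}{\textnormal{\textsf{MNW}}}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\itshape}
\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{corl}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}

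\begin{document}
\title{Egalitarian Price of Fairness for Small Indivisible Goods: A Threshold at $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Egalitarian Price of Fairness for Small Indivisible Goods}
\institute{}
\maketitle

\begin{abstract}
When indivisible goods are divided among $n$ agents with additive, normalized utilities, envy-freeness up to one good (EF1) can cost a factor of $\Theta(n)$ in egalitarian welfare. The known example has one good that carries almost all of the value. We determine how far the bound improves when no good is worth more than $\delta$ to any agent. There is an absolute constant $C$ such that the price of EF1 is $n-1/\delta$, up to an additive constant, whenever $n-1/\delta\ge Cn^{1/3}$, and is $\Theta(n^{1/3})$ for all other $\delta$. Thus the price falls from linear to a cube root around $\delta=1/n$, and smaller goods do not lower its order further. The improvement cannot be combined with Pareto-optimality: the two properties together have price $\Omega(n)$ for every $\delta>0$. We also show that maximum Nash welfare has a finite price exactly when $(n-2)\delta<1$.
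\end{abstract}

\section{Introduction}

Two common aims in dividing resources are to keep envy low and to make the poorest agent as well off as possible. For indivisible goods, the first is usually expressed by \textit{envy-freeness up to one good} (EF1), and the second by \textit{egalitarian welfare}. The \textit{price of fairness}~\cite{pof,CKKK} measures the conflict between such aims. It is the worst-case ratio between the best welfare overall and the best welfare of a fair allocation.

Celine, Dzulfikar and Koswara~\cite{CDK} studied this ratio for $n$ agents with additive utilities who each value the set of all goods at $1$. They placed the egalitarian price of EF1 between $n-1$ and $2n-1$. They also found linear prices for balancedness and round-robin, and an infinite price for maximum Nash welfare when $n\ge3$. They asked whether restrictions on the instances can lower these prices.

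Their examples suggest a restriction. In the instances for EF1 and for Nash welfare, one agent wants a single good and must receive it. The other agents can place as much of their value on that good as the construction needs, so normalization puts no constraint on them. In many applications, no single good matters this much. We therefore ask for the price of fairness when \textit{every good is worth at most $\delta$ to every agent}. The case $\delta=1$ is the setting of~\cite{CDK}.

\subsection{Our Results}

All of our results are for additive, normalized utilities. Our main result is that, for absolute constants $c,C>0$ and for all $n\ge2$ and $\delta\in(0,1]$, the egalitarian price of EF1 satisfies
\[
\max\Big\{\Big\lfloor n-\frac1\delta\Big\rfloor,\ c\,n^{1/3}\Big\}
\le \POF_\EFi(n,\delta)\le
\max\Big\{n-\frac1\delta+C,\ C\,n^{1/3}\Big\}.
\]
In particular, the price is linear at $\delta=(1+\eps)/n$ for any fixed $\eps>0$, but is $\Theta(n^{1/3})$ at $\delta=1/n$ and at every smaller $\delta$. At $\delta=1$, the bounds replace the factor-two gap of~\cite{CDK} by an additive constant. We have not optimized the constants.

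We also treat the other four properties of~\cite{CDK}, as well as EF1 combined with Pareto-optimality (PO). None of them has a sublinear price, however small the goods are. The case of EF1 and PO is the least expected. Pareto-optimality alone costs no egalitarian welfare, yet adding it to EF1 raises the price from $\Theta(n^{1/3})$ to $\Theta(n)$ when $\delta\le1/(2n)$. For maximum Nash welfare, we find the exact point at which the price becomes infinite. Table~\ref{tab:summary} lists the bounds.

\begin{table}[ht]
\caption{Egalitarian prices with and without a bound on the value of a good}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|l|}
\hline
Property & Unrestricted~\cite{CDK} & Every good worth at most $\delta$\\
\hline
EF1 & $n-1$ to $2n-1$ & $n-1/\delta\pm O(1)$ if $n-1/\delta\ge Cn^{1/3}$\\
 & & $\Theta(n^{1/3})$ otherwise\\
\hline
Balanced & $n$ & $n$\\
\hline
Round-robin & $\Theta(n)$ & $\Theta(n)$\\
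\hline
EF1 and PO & -- & $\Omega(n)$ for every $\delta$\\
 & & $\Theta(n)$ if $\delta\le1/(2n)$\\
\hline
Max.\ Nash welfare & finite iff $n=2$ & finite iff $(n-2)\delta<1$\\
 & & $\Theta(n)$ if $\delta\le1/(2n)$\\
\hline
Max.\ utilitarian welfare & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

Celine et al.\ observed that EF1 is more expensive for egalitarian welfare than for utilitarian welfare, where its price is $\Theta(\sqrt n)$. For $\delta\le1/n$ this comparison is reversed, because the utilitarian price keeps its order (Remark~\ref{rem:util}).

\subsection{Related Work}

The price of fairness is due to Bertsimas et al.~\cite{pof} and Caragiannis et al.~\cite{CKKK}. For indivisible goods and utilitarian welfare, Bei et al.~\cite{BLMS} proved that the price of EF1 is $\Omega(\sqrt n)$, and Barman et al.~\cite{BBS} gave the matching upper bound. Li et al.~\cite{LLLTT} found the exact value for two agents. For egalitarian welfare, Aumann and Dombb~\cite{AD} showed that envy-freeness has price $n/2$ when a cake is cut into connected pieces. The work closest to ours is~\cite{CDK}, and two of our examples extend theirs from one reserved good to many.

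Several papers restrict the instances. Kurz~\cite{Kurz} and Lim et al.~\cite{LNT} consider few goods, for envy-freeness and for envy-freeness up to any good respectively. Kyropoulou and Voudouris~\cite{KV} consider ternary utilities. Yang et al.~\cite{Yang} bound the value of each good, as we do, and study the Nash welfare of EF1 allocations under identical utilities. We know of no earlier bound on the egalitarian price of EF1 in terms of $\delta$.

Our proofs borrow several ideas. We build partial allocations with the minimal envied subsets of Chaudhury et al.~\cite{CKMS}. We complete them with the procedure of Lipton et al.~\cite{LMMS}, as Barman et al.~\cite{BBS} do for utilitarian welfare. Our random partition sorts goods into blocks in the manner of Shmoys and Tardos~\cite{ST}. The example for EF1 and PO is inspired by Varian's observation~\cite{Varian} that, with a continuum of smoothly varying tastes, envy-freeness and efficiency force equal incomes.

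\section{Preliminaries}

An \textbf{instance} $\calI$ has agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite set $M$ of goods, and nonnegative additive utility functions $u_i$ with $u_i(M)=1$. For $\delta\in(0,1]$, it is \textbf{$\delta$-small} if $u_i(g)\le\delta$ for all $i\in N$ and $g\in M$.

A \textbf{partial allocation} $\calB=(B_1,\dots,B_n)$ consists of disjoint bundles of goods. The goods in no bundle form its \textbf{pool}, and $\calB$ is an \textbf{allocation} if the pool is empty. The \textbf{egalitarian welfare} of $\calB$ is $\min_i u_i(B_i)$. We write $\MEW(\calI)$ for its maximum over all allocations, and $\MEW_P(\calI)$ for its maximum over allocations with property $P$.

\begin{defn}[Price of fairness]
Let $\POF_P(\calI):=\MEW(\calI)/\MEW_P(\calI)$, where $0/0=1$ and $x/0=\infty$ for $x>0$. Then $\POF_P(n,\delta)$ is the supremum of $\POF_P(\calI)$ over all $\delta$-small instances with $n$ agents.
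\end{defn}

In our examples, a \textbf{commodity} is a set of $T$ identical goods. We specify the value of the whole commodity, and an agent's \textbf{share} is the fraction of it that she holds. An instance made of commodities is $\delta$-small once $T\ge1/\delta$. To \textbf{pad} an instance is to add agents, each of whom values only a new commodity that nobody else values.

\subsection{Properties}

\begin{defn}[Fairness properties]
A partial allocation $\calB$ is \textbf{EF1} if, for all $i,j$ with $B_j\ne\emptyset$, some $g\in B_j$ satisfies $u_i(B_j\setminus\{g\})\le u_i(B_i)$. It is \textbf{EFX} if $u_i(S)\le u_i(B_i)$ for all $i,j$ and all $S\subsetneq B_j$.

An allocation is \textbf{balanced (Ba)} if its bundle sizes differ by at most one. It is \textbf{round-robin (RR)} if it can arise when the agents take turns in a fixed cyclic order, each picking a favorite remaining good.
\end{defn}

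\begin{defn}[Efficiency properties]
An allocation is \textbf{PO} if no allocation is better for some agent and at least as good for all. It is \textbf{MUW} if it maximizes the sum of the utilities, and \textbf{MNW} if it maximizes their product.
\end{defn}

EFX implies EF1, and RR implies balancedness. We use three known facts.

\begin{fact}[Envy-cycle elimination~\cite{LMMS}]\label{fact:complete}
For every EF1 partial allocation, there is an EF1 allocation in which no agent has lower utility.
\end{fact}

\begin{fact}[Caragiannis et al.~\cite{CKMPSW}]\label{fact:mnw}
An allocation that is EF1 and PO always exists. If $\MEW(\calI)>0$, then every MNW allocation is EF1 and PO.
\end{fact}

\begin{fact}[Chernoff bounds]\label{fact:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,\delta]$, and let $\mu$ be its mean. For every $\theta>0$,
\[
\Pr\big[X\notin[\mu/2,2\mu]\big]\le2e^{-\mu/(8\delta)}
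\qquad\text{and}\qquad
\Pr[X\ge\theta]\le(e\mu/\theta)^{\theta/\delta}.
\]
\end{fact}

\section{Fairness Properties}

This section treats EF1, balancedness and RR. We begin with the lower bounds. The two terms for EF1 come from different instances.

\begin{thm}\label{thm:lower}
For all $n\ge2$ and $\delta\in(0,1]$,
\[
\POF_\EFi(n,\delta)\ge\max\Big\{\lfloor n-1/\delta\rfloor,\ \tfrac17\big\lfloor(n/2)^{1/3}\big\rfloor\Big\}.
\]
\end{thm}

\begin{proof}
For the first term, we extend the example of~\cite{CDK}. Let $h=\lceil1/\delta\rceil$ and $r=n-h=\lfloor n-1/\delta\rfloor$. Every price is at least $1$, so assume $r\ge2$. Take $h$ large goods and $T\ge r$ tiny goods, and let $\eps=1/(hT)$.
\begin{itemize}
\item Agents $1,\dots,h$ value each tiny good at $0$.
\item Agents $h+1,\dots,n-1$ value each tiny good at $\eps$.
\item Agent $n$ values each tiny good at $\eps^2$.
\end{itemize}
Each agent spreads the rest of her value evenly over the large goods. No good is worth more than $1/h\le\delta$.

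Give one large good to each of the first $h$ agents, one tiny good to each of the next $r-1$, and the rest to agent $n$. This shows that $\MEW\ge(T-r+1)\eps^2$. In any allocation with positive welfare, the first $h$ agents hold all the large goods. If the allocation is EF1 and agent $n$ has $z$ tiny goods, then each of the agents $h+1,\dots,n-1$ has at least $z-1$. Hence $\MEW_\EFi\le(T/r+1)\eps^2$. The ratio of the two bounds tends to $r$ as $T\to\infty$.

For the second term, let $q=\lfloor(n/2)^{1/3}\rfloor$ and assume $q\ge2$. There are $q^2$ \textit{leaders}, and each leader has $q$ \textit{followers} of her own. Each of these agents has a personal commodity, and there is one further common commodity. Let $T\ge\max\{q,1/\delta\}$.
\begin{itemize}
\item A leader values her personal commodity at $1/q$ and the common commodity at $1-1/q$.
\item A follower values her personal commodity at $1/q$ and her leader's personal commodity at $1-1/q$.
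\end{itemize}
This uses $q^3+q^2\le n$ agents, and we pad to $n$. The personal commodities show that $\MEW\ge1/q$.

Consider an EF1 allocation. Some leader $x$ has a share of at most $1/q^2$ of the common commodity. One of her followers has a share of at most $1/q$ of $x$'s personal commodity, and so has utility at most $2/q$. Let $y$ be $x$'s own share of that commodity. Every good is worth at most $1/q$, so EF1 for this follower gives $(1-1/q)y\le3/q$. Thus $y\le6/q$, and the utility of $x$ is at most $y/q+1/q^2\le7/q^2$. The price is at least $q/7$.
\qed
\end{proof}

Small goods do not help the other two properties.

\begin{thm}\label{thm:balanced}
For all $n\ge2$ and $\delta\in(0,1]$, we have $\POF_\Ba(n,\delta)=n$ and $n\le\POF_\RR(n,\delta)\le2n-1$.
\end{thm}

\begin{proof}
The upper bounds hold for all instances~\cite{CDK}. For the lower bounds, let $T\ge1/\delta$ and let the agents value disjoint sets of goods. Agent $1$ values $T^2$ goods equally, and every other agent values $T$ goods equally. Then $\MEW=1$. A balanced allocation gives agent $1$ at most $T^2/n+T+1$ goods, so her utility is at most $1/n+o(1)$ as $T\to\infty$. This also covers RR allocations.
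\qed
\end{proof}

The rest of this section shows that the two instances of Theorem~\ref{thm:lower} are essentially the worst ones.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge2$ and $\delta\in(0,1]$,
\[
\POF_\EFi(n,\delta)\le\max\big\{n-1/\delta+C,\ Cn^{1/3}\big\}.
\]
\end{thm}

The proof needs some preparation. A $\delta$-small instance is also $\delta'$-small for $\delta'>\delta$, so it is enough to consider $\delta\ge1/n$. Fix a $\delta$-small instance $\calI$, and put
\[
k:=n-1/\delta\ge0\qquad\text{and}\qquad t:=\MEW(\calI).
\]
We may assume $t>0$. Fix an allocation $\calA=(A_1,\dots,A_n)$ with $u_i(A_i)\ge t$ for all $i$. In a partial allocation, an agent is \textbf{below $s$} if her utility is less than $s$. Our basic step is a version of the exchange of Chaudhury et al.~\cite{CKMS}.

\begin{defn}[Request]
Let $\calB$ be an EFX partial allocation. Agent $x$ may \textbf{request} a subset $S$ of the pool if $u_x(S)>u_x(B_x)$. We then choose an inclusion-minimal $S'\subseteq S$ that some agent strictly prefers to her own bundle. If $S'=S$, it goes to $x$. Otherwise it goes to any agent who strictly prefers it to her own bundle. The recipient returns her old bundle to the pool.
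\end{defn}

A request lowers no utility, and it preserves EFX by the minimality of $S'$. It strictly increases the sum of the utilities, so every sequence of requests is finite. An agent who requests a single good always receives it.

Our first lemma handles the instances in which $t$ is comparable to $\delta$ or smaller.

\begin{lem}\label{lem:coarse}
$\POF_\EFi(\calI)\le k+1+2t/\delta$.
\end{lem}

\begin{proof}
Let $K=k+1+2t/\delta$ and $s=t/K$, so that $2s<\delta$. Each agent $x$ who values some good of $A_x$ at $s$ or more starts with one such good. The others start with nothing. This partial allocation is EFX. Writing $U$ for the current pool, repeat the following until neither rule applies.
\begin{enumerate}
\item If some $x$ below $s$ has $u_x(U\cap A_x)\ge s$, she requests an inclusion-minimal subset of $U\cap A_x$ worth at least $s$ to her.
\item If rule 1 does not apply and some $x$ below $s$ has $u_x(U)\ge s$, she requests $U$.
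\end{enumerate}
We claim that throughout the process,
\begin{equation}\label{eq:invariant}
u_y(B_j\cap A_y)<s\quad\text{for every agent $y$ below $s$ and every agent $j$.}
\end{equation}
This holds initially. Under rule 1, the new bundle lies in $A_x$, so only $y=x$ matters. Either $x$ receives the requested set and is no longer below $s$, or the new bundle is a proper subset of it and is worth less than $s$ to her. Under rule 2, every $y$ below $s$ has $u_y(U\cap A_y)<s$, and the new bundle lies in $U$. This proves~\eqref{eq:invariant}.

Suppose that some $x$ is below $s$ at the end. Then she values $U$, $B_x$ and each good of $A_x$ at less than $s$. Let $J$ be the set of agents $j\ne x$ whose bundles meet $A_x$, and let $r=|J|+1$. The set $A_x$ is covered by $U$, $B_x$ and the bundles of $J$. By~\eqref{eq:invariant}, $t<(r+1)s$, so $r>K-1$.

A bundle with at least two goods is a union of two proper subsets, so by EFX it is worth less than $2s$ to $x$. Therefore $x$ values every bundle at no more than $\delta$. She values each bundle of $J$ at less than $2s$, since a singleton among them is a good of $A_x$. Hence
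\[
1=u_x(M)<2s+2s(r-1)+(n-r)\delta=n\delta-r(\delta-2s),
\]
which says that $r(\delta-2s)<k\delta$. On the other hand,
\[
r(\delta-2s)\ge(K-1)(\delta-2s)\ge(K-1)\delta-2t=k\delta.
\]
This is a contradiction, so nobody is below $s$. Fact~\ref{fact:complete} finishes the proof.
\qed
\end{proof}

When $t$ is much larger than $\delta$, we serve the agents in rounds. Each round makes some disjoint sets of goods available, which we call \textbf{lots}. The lots of a later round will be too small to attract the agents who were served earlier, so the competition shrinks from one round to the next.

\begin{lem}[One round]\label{lem:round}
Take an EFX partial allocation, a family of disjoint lots in its pool, and a target $s>0$. Suppose that at most $h$ agents strictly prefer some lot to their own bundle. Then there is a sequence of requests for lots after which at most $h$ lots have the following property: the lot is worth at least $s$ to some agent below $s$.
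\end{lem}

\begin{proof}
As long as an agent below $s$ values a lot at $s$ or more, and that lot lies entirely in the pool, let her request it. Utilities never decrease, so only the agents counted by $h$ can receive a new bundle. Each new bundle lies within one lot. Hence at most $h$ lots meet a bundle at the end. Every lot with the stated property meets a bundle, since otherwise the process would continue.
\qed
\end{proof}

Goods of the pool that belong to no lot stay in the pool during a round. The next lemma supplies the lots.

\begin{lem}[Splitting]\label{lem:split}
For every $Z\subseteq M$ and integer $K\ge1$, there is a random partition of $Z$ into classes $Z_1,\dots,Z_K$ with the following properties.
\begin{enumerate}
\item If $x$ values each good of $Z\cap A_x$ at no more than $b\ge0$, then in every outcome $u_x(Z_c\cap A_x)\ge u_x(Z\cap A_x)/K-b$ for all $c$.
\item For all $i$ and $c$, the value $u_i(Z_c)$ is a sum of independent random variables in $[0,\delta]$, and its mean is $u_i(Z)/K$.
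\end{enumerate}
\end{lem}

\begin{proof}
For each $x$, list $Z\cap A_x$ in non-increasing order of $u_x$. Cut the list into consecutive blocks of $K$ goods, filling the last block with worthless dummies. Send each block to the $K$ classes by a uniformly random bijection, independently of the other blocks. This gives property~2.

The good that $Z_c$ receives from one of $x$'s blocks is worth at least as much to her as the average good of the next block. Her first block is worth at most $Kb$. Summing over her blocks gives property~1.
\qed
\end{proof}

In the next three lemmas, we assume that
\begin{equation}\label{eq:standing}
t>700\,\delta\quad\text{and}\quad n\ge n_0,
\end{equation}
where $n_0$ is a sufficiently large absolute constant. Split $M$ into three classes $M_1,M_2,M_3$ by Lemma~\ref{lem:split}. For all $x$ and $\ell$, we have $u_x(M_\ell\cap A_x)\ge t/3-\delta\ge t/4$. By Fact~\ref{fact:chernoff} and a union bound, we can fix the outcome so that also
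\begin{equation}\label{eq:thirds}
u_i(M_\ell)\ge1/6\quad\text{for all $i$ and $\ell$, provided that $\delta\le n^{-2/3}$.}
\end{equation}

When we split $M_\ell$ further into classes $Z_1,\dots,Z_K$, we call the $K$ sets $Z_c\cap A_x$ the \textbf{personal lots} of $x$. If she values each good of $M_\ell\cap A_x$ at no more than $b$, then
\begin{equation}\label{eq:personal}
u_x(Z_c\cap A_x)\ge\frac{t}{4K}-b.
\end{equation}
Different agents have disjoint personal lots. So Lemma~\ref{lem:round} has the following consequence. If a round uses the personal lots of a set of agents, and each lot is worth at least the target to its owner, then at most $h/K$ of these agents remain below the target.

\begin{lem}\label{lem:low}
Assume~\eqref{eq:standing}. If $t\le n^{-2/3}$, then $\POF_\EFi(\calI)\le16n^{1/3}$.
\end{lem}

\begin{proof}
Let $s=1/(16n)$ and $K=\lceil tn\rceil$. Since $tn>700$, we have $K\le2tn$. Split $M_1$ into $K$ classes. Each agent $x$ who values some good of $M_1\cap A_x$ at $s$ or more starts with one such good, and the others start with nothing. By~\eqref{eq:personal}, the personal lots of the latter agents are worth at least $1/(8n)-s=s$ to their owners. Run a round on these lots with target $s$. At most $n/K\le1/t$ agents remain below $s$.

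Go through these agents one at a time. Each requests a single good of $M_2$ worth at least $s$ to her, if the pool still has one. Let $W$ be the set of goods of $M_2$ left in the pool. An agent $x$ who is still below $s$ values each good of $W$ at less than $s$. Since $\delta<t\le n^{-2/3}$, \eqref{eq:thirds} gives $u_x(W)\ge1/6-\delta/t\ge1/8$.

Now use Fact~\ref{fact:complete} to obtain an EF1 allocation $\calB$. For such an agent $x$ and every $j$, we have $u_x(B_j\cap W)\le u_x(B_x)+s$, because the good removed in the EF1 condition is either outside $W$ or worth less than $s$. Summing over $j$ gives $u_x(B_x)\ge1/(8n)-s=s$. So nobody is below $s$, and the price is at most $16tn\le16n^{1/3}$.
\qed
\end{proof}

\begin{lem}\label{lem:half}
Assume~\eqref{eq:standing}. If $t\ge n^{-2/3}$, then $\POF_\EFi(\calI)\le n/2$.
\end{lem}

\begin{proof}
Let $\theta=t/100$, $s=2t/n$ and $K=\lfloor n/16\rfloor$. As $n$ is large, $K>n/17$.

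Split $M_1$ into $17$ classes. Each personal lot is worth at least $t/68-\delta\ge\theta$ to its owner. Starting from the empty partial allocation, run a round on these lots with target $\theta$. At most $n/17$ agents remain below $\theta$.

Next, split $M_2$ into $K$ classes. Each class has mean value at most $17/n$ to each agent, and $\theta/\delta\ge7$. By Fact~\ref{fact:chernoff}, the probability that some agent values some class at $\theta$ or more is at most
\[
n^2\big(1700e\,n^{-1/3}\big)^7,
\]
which is less than $1$ for large $n$. Fix an outcome in which this does not happen.

Let $X$ be the set of agents $x$ who value every good of $M_2\cap A_x$ at less than $s$. By~\eqref{eq:personal}, their personal lots in $M_2$ are worth at least $4t/n-s=s$ to them. Run a round on these lots with target $s$. Only agents below $\theta$ can strictly prefer one of the lots to their own bundle, so we may take $h\le n/17<K$. Hence no agent of $X$ remains below $s$.

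Every $x\notin X$ has a good in $M_2\cap A_x$ worth at least $s$ to her. This good was in no lot, so she can request it if she is below $s$. After that, nobody is below $s$, and Fact~\ref{fact:complete} applies.
\qed
\end{proof}

The cube root appears in the last case, which uses three rounds.

\begin{lem}\label{lem:three}
Assume~\eqref{eq:standing}. If $t\ge n^{-2/3}$ and $\delta\le2/n$, then $\POF_\EFi(\calI)\le612\,n^{1/3}$.
\end{lem}

\begin{proof}
Define
\[
K_2=\big\lceil\min\{2n^{1/3},\sqrt{tn}\}\big\rceil,\qquad
K_1=\max\Big\{1,\Big\lfloor\frac{tK_2}{16}\Big\rfloor\Big\},\qquad
K_3=\Big\lceil\frac{16K_2}{t}\Big\rceil.
\]
If $K_2\ge\sqrt{tn}$, then $K_2K_3\ge16n$. Otherwise $K_2\ge2n^{1/3}$, and $K_1\ge tK_2/32$ gives $K_1K_2K_3\ge K_2^3/2\ge4n$. In both cases,
\begin{equation}\label{eq:product}
K_1K_2K_3>n.
\end{equation}
Also, $K_2/t\le2\sqrt{n/t}\le2n^{5/6}$. It follows that $K_1\le K_2\le K_3\le17K_2/t\le34n^{5/6}$, and that $\delta\le t/(8K_2)$ for large $n$.

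Split each $M_\ell$ into $K_\ell$ classes. By~\eqref{eq:thirds}, a class of $M_\ell$ has mean value between $1/(6K_\ell)$ and $1/K_\ell$ to each agent. This mean is $\Omega(n^{1/6}\delta)$. By Fact~\ref{fact:chernoff} and a union bound, we can fix an outcome in which
\begin{equation}\label{eq:classes}
\frac{1}{12K_\ell}\le u_i(Z)\le\frac{2}{K_\ell}\quad\text{for all $i$, all $\ell$ and every class $Z$ of $M_\ell$.}
\end{equation}
Start from the empty partial allocation and run the following rounds.
\begin{itemize}
\item The first has target $s_1=2/K_2$ and uses the personal lots in $M_1$. We skip it if $K_1=1$. Otherwise $K_1\le tK_2/16$, so by~\eqref{eq:personal} each lot is worth at least $t/(8K_1)\ge s_1$ to its owner. In either case, at most $n/K_1$ agents are then below $s_1$.
\item The second has target $s_2=t/(8K_2)$ and uses the personal lots in $M_2$. Each is worth at least $s_2$ to its owner by~\eqref{eq:personal}, and at most $s_1$ to everyone by~\eqref{eq:classes}. So we may take $h\le n/K_1$, and at most $n/(K_1K_2)$ agents remain below $s_2$.
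\item The third has target $s_3=1/(12K_3)$, and its lots are the $K_3$ whole classes of $M_3$. By~\eqref{eq:classes}, everyone values each of them between $s_3$ and $2/K_3\le s_2$. So we may take $h\le n/(K_1K_2)$, which is less than $K_3$ by~\eqref{eq:product}.
\end{itemize}
If an agent were still below $s_3$, then all $K_3$ lots of the third round would have the property in Lemma~\ref{lem:round}. This is impossible. By Fact~\ref{fact:complete}, the price is at most $12tK_3\le204K_2\le612\,n^{1/3}$.
\qed
\end{proof}

It remains to combine the cases.

\begin{proof}[Theorem~\ref{thm:upper}]
Recall that $\delta\ge1/n$. If $n<n_0$, Lemma~\ref{lem:coarse} bounds the price by $3n_0+1$. If $t\le700\delta$, the same lemma bounds it by $k+1401$. Otherwise~\eqref{eq:standing} holds.

If $t\le n^{-2/3}$, we use Lemma~\ref{lem:low}. If $t>n^{-2/3}$ and $\delta\le2/n$, we use Lemma~\ref{lem:three}. If $t>n^{-2/3}$ and $\delta>2/n$, then $k>n/2$, and Lemma~\ref{lem:half} bounds the price by $k$.

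At $\delta=1/n$ the resulting bound is $Cn^{1/3}$, and it carries over to all smaller $\delta$.
\qed
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corl}
Let $C$ be as in Theorem~\ref{thm:upper}. If $n-1/\delta\ge Cn^{1/3}$, then $\POF_\EFi(n,\delta)=n-1/\delta\pm O(1)$. Otherwise $\POF_\EFi(n,\delta)=\Theta(n^{1/3})$. The implied constants depend on neither $n$ nor $\delta$.
\end{corl}

\begin{remark}\label{rem:util}
The utilitarian price of EF1 has no such drop. It is $O(\sqrt n)$ by~\cite{BBS}, and the standard example~\cite{CKKK,BLMS} works with small goods. Take $q=\lfloor\sqrt n\rfloor$ commodities with $T\ge\max\{n,1/\delta\}$. Let $q$ agents each value a different one, and let the other $n-q$ agents value all goods equally. A total utility of $q$ is attainable. In an EF1 allocation, one of the latter agents has at most $qT/(n-q)$ goods, so nobody has more than $qT/(n-q)+1$. The total utility is then at most $q^2/(n-q)+q/T+1\le4$.
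\end{remark}

\section{Welfare Maximizers and Pareto-Optimality}

We now turn to the efficiency properties. For MUW, the size of the goods plays no role.

\begin{thm}
$\POF_\MUW(n,\delta)=\infty$ for all $n\ge2$ and $\delta\in(0,1]$.
\end{thm}

\begin{proof}
This is the example of~\cite{CDK} with its goods subdivided. Take two commodities, with $T\ge1/\delta$ even. Agent $1$ values them at $1$ and $0$, and agent $2$ at $1-\eps$ and $\eps$. Pad to $n$ agents. Then $\MEW\ge1/2$, while every MUW allocation leaves agent $2$ with utility $\eps$. Let $\eps\to0$.
\qed
\end{proof}

The allocations built in the previous section need not be PO, and a Pareto improvement can destroy EF1. The next theorem shows that no other construction avoids this difficulty. It uses a chain of agents who are nearly indifferent between neighboring commodities. The chain confines one further agent, who likes all of the commodities, to the first of them.

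\begin{thm}\label{thm:po}
$\POF_\EFPO(n,\delta)\ge n/36$ for all $n\ge2$ and $\delta\in(0,1]$.
\end{thm}

\begin{proof}
We may assume $n>36$. Let $L=\lfloor(n+1)/3\rfloor$. Choose a rational $\rho>1$ such that $\eta:=\rho^L-1\le1/(10L)$. There are commodities $1,\dots,L$ and the following $3L-1$ agents.
\begin{itemize}
\item For each $j\le L$, \textit{keeper} $j$ values only commodity $j$.
\item For each $j<L$, agents $\alpha_j$ and $\beta_j$ value only commodities $j$ and $j+1$. Their values are in the ratio $\rho:1$ for $\alpha_j$, and $1:\rho$ for $\beta_j$.
\item Agent $x$ values commodity $1$ at $2/(L+1)$ and each of the others at $1/(L+1)$.
\end{itemize}
Pad to $n$ agents, and let $T\ge1/\delta$ be a multiple of $6$. At most six agents value any commodity. Giving each of them a share of at least $1/6$ shows that $\MEW\ge1/6$.

For each $T$, choose an EF1 and PO allocation of highest egalitarian welfare. Along a subsequence with $T\to\infty$, the share of each agent $i$ in each commodity $j$ converges to a limit $z_{ij}$. We will show that, in $z$, agent $x$ holds none of the commodities $2,\dots,L$. Her limiting utility is then at most $2/(L+1)$, so the price is at least $(L+1)/12\ge n/36$.

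\smallskip\noindent\textit{Properties of the limit.}
The fractional allocation $z$ is envy-free, since each good is worth at most $1/T$. It is also Pareto-optimal among fractional allocations. To see this, let $w_{ij}$ be agent $i$'s value for commodity $j$. A Pareto improvement of $z$ would give a solution $d$ of
\begin{gather*}
\sum_i d_{ij}=0\ \text{ for all }j,\qquad d_{ij}\ge0\ \text{ whenever }z_{ij}=0,\\
\sum_j w_{ij}d_{ij}\ge0\ \text{ for all }i,\qquad\sum_{i,j}w_{ij}d_{ij}\ge1.
\end{gather*}
The coefficients are rational, so there is a rational solution and, after scaling, an integral one. For large $T$ in the subsequence, agent $i$ holds at least $|d_{ij}|$ goods of commodity $j$ whenever $z_{ij}>0$. Changing the numbers of goods by $d$ is then a Pareto improvement of the chosen allocation, a contradiction.

Every Pareto-optimal point of a polytope maximizes a linear function with strictly positive weights~\cite{Isermann}. So $z$ maximizes $\sum_i\lambda_i\sum_jw_{ij}z_{ij}$ for some $\lambda_i>0$. Let $p_j=\max_i\lambda_iw_{ij}>0$. Agent $i$ holds some of commodity $j$ only if $\lambda_iw_{ij}=p_j$. In that case $w_{ij}>0$, and $j$ maximizes her ratio $w_{ij}/p_j$.

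Let $a_j$ be the share of keeper $j$ in commodity $j$. She envies nobody, so no agent has a larger share of it. For $j<L$, let $y_j$ be the combined share of $\alpha_j$ and $\beta_j$ in commodity $j$.

\smallskip\noindent\textit{Following the chain.}
Suppose that $x$ holds some of a commodity $j^*\ge2$, and take the least such $j^*$. Then $p_1\ge2p_{j^*}$. Since $\rho^L<2$, there is an $f<j^*$ with $p_f>\rho p_{f+1}$. We claim that, for $j=f,f-1,\dots,1$,
\begin{equation}\label{eq:chain}
a_j\le\rho^{f-j+1}/3\qquad\text{and}\qquad y_j\le(f-j)\rho^{f-j}\eta.
\end{equation}
Note that~\eqref{eq:chain} implies
\begin{equation}\label{eq:slack}
3a_j-1\le\eta\qquad\text{and}\qquad2a_j+y_j\le(1+\eta)(2/3+L\eta)<1.
\end{equation}

Consider $j=f$ first. Both $\alpha_f$ and $\beta_f$ hold only commodity $f+1$, so $y_f=0$. Neither envies keeper $f+1$, so each has share exactly $a_{f+1}$. Thus $a_{f+1}\le1/3$. Since $\beta_f$ does not envy keeper $f$, we get $a_f\le\rho a_{f+1}\le\rho/3$.

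Now suppose that~\eqref{eq:chain} holds for some $j$ with $2\le j\le f$. Agent $x$ holds none of commodity $j$. Keeper $j$ and $\beta_{j-1}$ hold at most $a_j$ each. So $\alpha_{j-1}$ holds at least $1-2a_j-y_j$, which is positive by~\eqref{eq:slack}. This forces $p_{j-1}\ge\rho p_j$. Therefore $\beta_{j-1}$ holds only commodity $j$, and $y_{j-1}$ is the share of $\alpha_{j-1}$ alone. As $\beta_{j-1}$ envies neither keeper $j-1$ nor $\alpha_{j-1}$,
\[
a_{j-1}\le\rho a_j\qquad\text{and}\qquad y_{j-1}+\rho(1-2a_j-y_j)\le\rho a_j.
\]
By~\eqref{eq:slack}, the second inequality gives $y_{j-1}\le\rho(y_j+\eta)$. Hence~\eqref{eq:chain} holds for $j-1$, and the claim follows.

Only keeper $1$, $x$, $\alpha_1$ and $\beta_1$ can hold commodity $1$. Their shares add up to at most $2a_1+y_1<1$, although the whole commodity is allocated. So $j^*$ does not exist.
\qed
\end{proof}

Our last theorem locates the point at which the price of MNW becomes infinite. At $\delta=1$, its condition gives the distinction between $n=2$ and $n\ge3$ found in~\cite{CDK}.

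\begin{thm}\label{thm:mnw}
Let $n\ge2$, $\delta\in(0,1]$ and $\gamma=1-(n-2)\delta$. If $\gamma\le0$, then $\POF_\MNW(n,\delta)=\infty$. If $\gamma>0$, then $\POF_\MNW(n,\delta)\le3n/\gamma$.
\end{thm}

\begin{proof}
Suppose $\gamma\le0$, so that $n\ge3$. We adapt the example of~\cite{CDK}. Take $n-2$ large goods and two further goods $a$ and $b$. Agent $1$ values $a$ and $b$ at $\eps$ and $\eps^2$, agent $2$ values them at $\eps^2$ and $2\eps^3$, and the other agents value both at $0$. Each agent spreads the rest of her value evenly over the large goods. For small $\eps$, the instance is $\delta$-small.

If all utilities are positive, then agents $3,\dots,n$ hold the large goods. Giving $a$ to agent $2$ and $b$ to agent $1$ yields egalitarian welfare $\eps^2$. The opposite choice has twice the product of utilities, but egalitarian welfare $2\eps^3$. The price is $1/(2\eps)$, which is unbounded.

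Now suppose $\gamma>0$. Take a $\delta$-small instance with $t=\MEW>0$ and an MNW allocation $\calB$. Write $v_j=u_j(B_j)>0$, and let $x$ minimize $v_x$. If $v_x\ge\gamma/(2n)$, we are done, so assume otherwise.

By Fact~\ref{fact:mnw}, each $j\ne x$ holds a good $g_j$ with $u_x(B_j\setminus\{g_j\})\le v_x$. Let $W$ consist of all goods except these $n-1$. Then $u_x(W)\le nv_x$, and so, for each $j\ne x$,
\[
u_x(g_j)\ge1-nv_x-(n-2)\delta\ge\gamma/2.
\]
Moving $g_j$ to $x$ cannot increase the product of the utilities. Hence $(\gamma/2)\,u_j(B_j\setminus\{g_j\})\le v_xv_j$, which gives $u_j(g_j)\ge(1-1/n)v_j$.

In an allocation with egalitarian welfare $t$, some agent $y$ receives none of the $n-1$ goods $g_j$. So $u_y(W)\ge t$. If $y=x$, then $t/v_x\le n$. Otherwise, give $W$ to $y$, give $g_y$ to $x$, and give $g_j$ to every other agent $j$. Comparing this allocation with $\calB$, we obtain
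\[
v_x\ge v_xv_y\ge t\cdot\frac\gamma2\cdot\Big(1-\frac1n\Big)^{n-2}\ge\frac{t\gamma}{2e}.
\]
In every case, $t/v_x\le3n/\gamma$.
\qed
\end{proof}

By Fact~\ref{fact:mnw}, the price of EF1 and PO is at most that of MNW. Theorems~\ref{thm:po} and~\ref{thm:mnw} therefore determine the order of both for small goods.

\begin{corl}
If $\delta\le1/(2n)$, then
\[
n/36\le\POF_\EFPO(n,\delta)\le\POF_\MNW(n,\delta)\le6n.
\]
\end{corl}

\section{Conclusion}

We determined how the egalitarian price of EF1 depends on the largest value $\delta$ of a good, for additive and normalized utilities. As $\delta$ decreases, the price follows $n-1/\delta$ to within an additive constant until it reaches order $n^{1/3}$, and it keeps that order from then on. The prices of balancedness, round-robin, MNW, and EF1 combined with PO stay at least linear for every $\delta$.

Some gaps remain. We do not know the leading constant in the cube-root regime, or whether the lower bound $\lfloor n-1/\delta\rfloor$ is exact in the other regime. For MNW, we found where the price becomes infinite, but not its exact growth as $\delta$ approaches that point.

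Our upper bound for EF1 is an existence result. It starts from an optimal allocation, and we have no polynomial bound on the number of requests. Whether an EF1 allocation with comparable welfare can be found in polynomial time is a question for future work.

\begin{thebibliography}{99}

\bibitem{AD}
Aumann, Y., Dombb, Y.: The efficiency of fair division with connected pieces. ACM Transactions on Economics and Computation \textbf{3}(4), article 23 (2015)

\bibitem{BBS}
Barman, S., Bhaskar, U., Shah, N.: Optimal bounds on the price of fairness for indivisible goods. In: Proceedings of WINE (2020). arXiv:2007.06242

\bibitem{BLMS}
Bei, X., Lu, X., Manurangsi, P., Suksompong, W.: The price of fairness for indivisible goods. Theory of Computing Systems \textbf{65} (2021). arXiv:1905.04910

\bibitem{pof}
Bertsimas, D., Farias, V.F., Trichakis, N.: The price of fairness. Operations Research \textbf{59}(1) (2011)

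\bibitem{CKKK}
Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., Kyropoulou, M.: The efficiency of fair division. Theory of Computing Systems \textbf{50}(4) (2012)

\bibitem{CKMPSW}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. ACM Transactions on Economics and Computation \textbf{7}(3) (2019)

\bibitem{CDK}
Celine, K.F., Dzulfikar, M.A., Koswara, I.A.: Egalitarian price of fairness for indivisible goods. In: Proceedings of PRICAI (2023). Full version: arXiv:2402.16145

\bibitem{CKMS}
Chaudhury, B.R., Kavitha, T., Mehlhorn, K., Sgouritsa, A.: A little charity guarantees almost envy-freeness. SIAM Journal on Computing \textbf{50}(4) (2021)

\bibitem{Isermann}
Isermann, H.: Proper efficiency and the linear vector maximum problem. Operations Research \textbf{22}(1) (1974)

\bibitem{Kurz}
Kurz, S.: The price of fairness for a small number of indivisible items. In: Operations Research Proceedings 2014. Springer (2016)

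\bibitem{KV}
Kyropoulou, M., Voudouris, A.A.: The price of EF1 for few agents with additive ternary valuations. arXiv:2508.09869 (2025)

\bibitem{LLLTT}
Li, Z., Liu, S., Lu, X., Tao, B., Tao, Y.: A complete landscape for the price of envy-freeness. arXiv:2401.01516 (2024)

\bibitem{LNT}
Lim, E., Neoh, T.Y., Teh, N.: The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849 (2026)

\bibitem{LMMS}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: Proceedings of ACM EC (2004)

\bibitem{ST}
Shmoys, D.B., Tardos, \'E.: An approximation algorithm for the generalized assignment problem. Mathematical Programming \textbf{62} (1993)

\bibitem{Varian}
Varian, H.R.: Two problems in the theory of fairness. Journal of Public Economics \textbf{5} (1976)

\bibitem{Yang}
Yang, Z.S., Chen, Y.H., Kuan, Y.T., Wu, C.J., Lin, C.C., Chen, P.A.: EF1-constrained Nash social welfare with identical additive valuations: Complexity, guarantees, and experiments. arXiv:2609.03846 (2026)

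\end{thebibliography}
\end{document}
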